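# Langevin Monte Carlo with Arbitrary Position-Dependent Diffusion Matrices in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Melo, Maskell, Fasiolo and Daum state a total-variation bound for Langevin Monte Carlo with a bounded, position-dependent diffusion matrix $D$. It prescribes of order $d^3/\varepsilon$ steps in dimension $d$. We show that the statement fails for non-constant $D$, and that the usual divergence correction does not restore it. We then evaluate $D$ at an auxiliary point that trails the sample. The resulting scheme reaches precision $\varepsilon$ in $\tilde O(\sqrt d/\varepsilon)$ steps for every *measurable*, uniformly elliptic $D$. It needs no derivative of $D$, and a log-Sobolev inequality replaces convexity. The rate is sharp for this scheme up to logarithms. The same argument gives $\tilde O(\sqrt d/\varepsilon)$ steps in total variation for the ordinary Euler scheme with Lipschitz coefficients, including the Newton–Langevin algorithm.

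## 1 Introduction

Letting the diffusion matrix vary with position is a natural way to adapt a Langevin sampler to its target [1]. Error bounds for such samplers meet two obstacles:

- *The missing divergence.* A variable matrix $D$ preserves the target only if $\frac12\nabla\cdot D$ is added to the drift [2]. This term is expensive [3], and it does not exist when $D$ is irregular.
- *Singular path measures.* Freezing $D$ over a step changes the quadratic variation, so Girsanov's theorem cannot compare the scheme with the diffusion.

Neither obstacle arises for a constant matrix. Total-variation guarantees then go back to Dalalyan [4] and Durmus & Moulines [5], and of order $d/\varepsilon^2$ steps suffice under a log-Sobolev inequality [6]. Pedrotti & Whalley [7] recently obtained $\sqrt d/\varepsilon$ in Wasserstein distance for strongly log-concave targets.

For variable matrices, the sharpest results concern Hessian metrics [8, 9]. Li *et al.* [10] proved that the mirror Langevin algorithm needs $\tilde O(d/\varepsilon^2)$ steps in Wasserstein distance, under a smallness condition on the variation of the metric. Guarantees in stronger distances use self-concordance together with exact simulation of the mirror Brownian motion [11, 12] or a Metropolis filter [13]. For general multiplicative noise, order one or nearly one is known for smooth coefficients, without explicit growth in $d$ [14, 15]. For Lipschitz coefficients, the density estimates of [16] give essentially order one half. All these works require regularity of $D$.

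De Melo *et al.* [17], in their work on stochastic particle flow, state a bound that asks only for $D$ to be bounded. In this article we obtain a theorem at that level of generality, adding only a lower bound on $D$, and we lower the stated count from $d^3/\varepsilon$ to $\tilde O(\sqrt d/\varepsilon)$. The scheme has to change, because the original one converges to the wrong law. To our knowledge, this is the first guarantee polynomial in $d$ for an unadjusted sampler with a merely measurable diffusion matrix.

Several ingredients are borrowed. The Gaussian enlargement of the target is that of auxiliary and proximal samplers [18, 19]. Evaluating a matrix at a perturbed point in order to produce its divergence recalls random finite differences [20], and treating tuning parameters as auxiliary variables recalls [21]. We telescope the error as in Talay & Tubaro [22], use discrete forms of the Bakry–Émery gradient bounds [23], and refine the mesh near the final time as is done for irregular payoffs [24]. Our contributions are (i) the scheme; (ii) dimension-free smoothing estimates that tolerate a matrix jumping at every step; and (iii) an exact formula for the local error that uses one derivative of the coefficients.

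Section 2 sets out the problem. Section 3 presents the scheme and the main theorem, and Section 4 treats Lipschitz matrices. Section 5 gives counterexamples and a matching lower bound, and Section 6 concludes. The upper bounds are proved in Appendix A.

## 2 Langevin Monte Carlo with a Variable Diffusion Matrix

The target is a density $\pi\propto e^{-\Phi}$ on $\mathbb R^d$. We make two assumptions.

**(H1)** $\nabla\Phi$ is $M$-Lipschitz. For some $0<m\le M$ and all probability densities $\rho$ with respect to $\pi$,
$$\mathrm{KL}(\rho\pi\|\pi)\le\frac1{2m}\int\frac{|\nabla\rho|^2}{\rho}\,d\pi .$$

**(H2)** $D$ is a Borel map into symmetric matrices, with $kI\preceq D(x)\preceq KI$ and $k>0$.

The inequality in (H1) holds when $\Phi$ is $m$-strongly convex [23], as assumed in [17]. Some lower bound on $D$ is unavoidable, since a tiny constant matrix freezes the chain. We write $\kappa=M/m$ and $r=K/k$. The letters $c,C$ denote positive universal constants, and $\xi_l,\zeta_l$ are independent standard Gaussian vectors.

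Theorem 1 of [17] concerns the recursion
$$X_{l+1}=X_l-\tfrac h2D(X_l)\nabla\Phi(X_l)+\sqrt{hD(X_l)}\,\xi_l,\qquad X_0=x_0. \tag{2.1}$$
It bounds the total-variation error at time $T=Lh$ by the sum of two terms. The first is a multiple of $\kappa^{d/2}e^{-mT/2}$. The second vanishes with $h$, and is of order $dM^2K^3Th$ for small $h$. The count prescribed by Corollary 2 of [17] is therefore at least of order
$$K^3\kappa^2d^3\log^2(\kappa)/\varepsilon. \tag{2.2}$$

## 3 The Shadow Flow

### 3.1 Dynamics

We attach to $x$ a *shadow point* $y$ and consider the joint target
$$\Pi(dx,dy)\propto e^{-\Phi^y(x)}\,dx\,dy,\qquad \Phi^y(x)=\Phi(x)+M|x-y|^2 .$$
Its first marginal is $\pi$, and $y$ given $x$ has law $\mathcal N(x,I/(2M))$. We move $x$ with the matrix $D(y)$, and we move $y$ isotropically. Neither block of the joint diffusion matrix depends on the variable that it moves, so the divergence term vanishes for every $D$.

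### 3.2 Integration Method

Fix an integer $n\ge4$, and put $h=1/(2KMn)$ and $\varrho=1-1/n$. Starting from $X_0=x_0$ and $Y_0\sim\mathcal N(x_0,I/(2M))$, iterate
$$
\begin{aligned}
Y_{l+1}&=X_l+\varrho\,(Y_l-X_l)+\sqrt{\tfrac{1-\varrho^2}{2M}}\;\zeta_l,\\
X_{l+1}&=X_l-\tfrac h2D(Y_{l+1})\big[\nabla\Phi(X_l)+2M(X_l-Y_{l+1})\big]+\sqrt{hD(Y_{l+1})}\,\xi_l .
\end{aligned}\tag{3.1}
$$
As in (2.1), a step costs one gradient and one evaluation of $D$.

### 3.3 Selection of Time Horizon and Step Size

**Theorem 1.** *Assume (H1) and (H2), and put $H=\Phi(x_0)-\inf\Phi+d+\frac d2\log(2r\kappa n)$. For every $L\ge2n$, with $T=Lh$, the scheme (3.1) satisfies*
$$\|\mathrm{Law}(X_L)-\pi\|_{\rm TV}\le\sqrt H\,e^{-mkT/6}+C\,\frac{\log^{3/2}n}{n}\Big(r\sqrt{dL/n}+\sqrt{rH}\Big).$$

**Corollary 2.** *Let $\Phi(x_0)-\inf\Phi\le d$ and $\varepsilon\in(0,\frac12)$. For a suitable $n$, the error of (3.1) is at most $\varepsilon$ after*
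$$L=O\Big(r^{5/2}\kappa^{3/2}\,\frac{\sqrt d}{\varepsilon}\,\log^3\frac{r\kappa d}{\varepsilon}\Big)\ \text{steps}.$$

Under the normalization $k=1$, this improves (2.2) in each of $d$, $\kappa$ and $K$, up to logarithms. It covers the choice $D=(\nabla^2\Phi)^{-1}$ of [17] for every strongly convex $C^2$ potential with bounded Hessian. No modulus of continuity of the Hessian enters.

## 4 Lipschitz Diffusion Matrices

For regular coefficients the shadow point can be dropped. Let $\pi$ have a positive, locally Lipschitz density and a finite second moment. Let $D$ satisfy (H2), and suppose that
$$2\pi b=\nabla\cdot(\pi D),\qquad |b(x)-b(x')|\le B|x-x'|,\qquad\|D(x)-D(x')\|_F\le\ell|x-x'|. \tag{4.1}$$
The first condition says that $b=\frac12(\nabla\cdot D-D\nabla\Phi)$. In place of (H1), assume the weighted inequality
$$\mathrm{KL}(\rho\pi\|\pi)\le\frac1{2\alpha}\int\frac{\nabla\rho\cdot D\nabla\rho}{\rho}\,d\pi. \tag{4.2}$$
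Put $\Lambda=B+\ell^2/k$, let $n\ge4$ be a power of two, and let $h=1/(\Lambda n)$. We run
$$X_{l+1}=X_l+h_l\,b(X_l)+\sqrt{h_lD(X_l)}\,\xi_l \tag{4.3}$$
with $Jn$ steps of size $h$, where $J\ge1$. These are followed, for $i=1,\dots,\log_2n$, by $2^{-i}n$ steps of size $2^{-i}h$. The total is $L=(J+1)n-1$.

**Theorem 3.** *Under these assumptions, if $\mathrm{KL}(\mathrm{Law}(X_0)\|\pi)\le H$, then*
$$\|\mathrm{Law}(X_L)-\pi\|_{\rm TV}\le\sqrt H\,e^{-\alpha J/(2\Lambda)}+C\,\frac{\log^4n}{n}\Big(r\sqrt{dJ}+\sqrt{rH}\Big).$$

For $H=\tilde O(d)$, precision $\varepsilon$ therefore costs $\tilde O(r\varkappa^{3/2}\sqrt d/\varepsilon)$ steps, where $\varkappa=\max(1,\Lambda/\alpha)$.

**Corollary 4.** *Let $mI\preceq\nabla^2\Phi\preceq MI$, and let $\nabla^2\Phi$ be $\beta$-Lipschitz in Frobenius norm. Consider the Newton–Langevin algorithm*
$$Z_{l+1}=(1-\tfrac{h_l}2)Z_l+\sqrt{h_l\nabla^2\Phi(X_l)}\,\xi_l,\qquad X_l=(\nabla\Phi)^{-1}(Z_l),\qquad Z_0\sim\mathcal N(0,mI).$$
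*With the schedule above, it reaches total-variation error $\varepsilon$ in $\tilde O\big(\kappa^{5/2}(1+\beta^2/m^3)^{3/2}\sqrt d/\varepsilon\big)$ steps.*

Compared with [10], the dependence on $(d,\varepsilon)$ drops from $d/\varepsilon^2$ to $\sqrt d/\varepsilon$, the distance is total variation, and $\beta$ need not be small. On the other hand, [10] does not assume uniform ellipticity.

## 5 Examples

### 5.1 The Uncorrected Recursion

**Proposition 5.** *Theorem 1 of [17] is false in every dimension, even for a smooth $\Phi$ with $D=(\nabla^2\Phi)^{-1}\succeq I$.*

*Proof.* Let $\Phi(x)=\sum_i\varphi(x_i)$ and $\varphi''=1-\chi$, where $\chi\not\equiv0$ is smooth and compactly supported with values in $[0,\frac12]$. Each coordinate of (2.1) is the Euler scheme of
$$dX=-\frac{\varphi'}{2\varphi''}\,dt+(\varphi'')^{-1/2}dW.$$
This diffusion has Lipschitz coefficients and is ergodic, with invariant density proportional to $\varphi''e^{-\varphi}$. Let $\tilde\pi\ne\pi$ be the product of these densities.

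Let $h\to0$ and then $T\to\infty$. The claimed bound tends to zero, while the law of the chain converges weakly to $\tilde\pi$. By lower semicontinuity, the error has lower limit at least $\|\tilde\pi-\pi\|_{\rm TV}>0$. ∎

### 5.2 The Divergence Correction

**Proposition 6.** *Let $\pi=\mathcal N(0,1)$. For every small $h$ there is a smooth $D$ with $\frac12\le D\le\frac32$ and the following property. For (4.3) with constant step $h$ and any initial law, one of any two consecutive iterates has total-variation error at least $c$.*

*Proof.* Take $\omega=\sqrt{2/h}$ and $D=1+\frac12\cos\omega x$, and let $P$ be the kernel. Since $b=\frac12(D'-Dx)$,
$$\pi P(e^{2i\omega x})=e^{-4}\int\exp\big(2i\omega x-i\sin\omega x-2\cos\omega x-i\omega hDx\big)\,\pi(dx).$$
As $h\to0$, we have $\omega h\to0$, and the integral tends to the mean over $\theta$ of $e^{2i\theta}\exp(-\frac32e^{i\theta}-\frac12e^{-i\theta})$. This mean equals
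$$\sum_{j\ge0}\frac{(3/2)^j(1/2)^{j+2}}{j!\,(j+2)!}\ge\frac18 .$$
Since $\pi(e^{2i\omega x})\to0$, we get $\|\pi P-\pi\|_{\rm TV}\ge2c$ for small $h$. Finally, $\|\pi P-\pi\|_{\rm TV}\le\|\nu-\pi\|_{\rm TV}+\|\nu P-\pi\|_{\rm TV}$ for every law $\nu$. ∎

### 5.3 A Matching Lower Bound

**Proposition 7.** *Let $\Phi=|x|^2/2$, $D=I$, $m=M=k=K=1$ and $|x_0|=1$. The error of (3.1) is at least $c$ for $L\le n$, and its limit as $L\to\infty$ is at least $c\min(1,\sqrt d/n)$. For small $\varepsilon$, reaching precision $\varepsilon$ and keeping it thus takes at least $c\sqrt d/\varepsilon$ steps.*

*Proof.* Here $h=1/(2n)$ and $X_{l+1}=(1-\frac{3h}2)X_l+hY_{l+1}+\sqrt h\,\xi_l$. In each coordinate, $(X_l,Y_l)$ follows a stable linear recursion with nonnegative coefficients. For $L\le n$, the Gaussian variable $X_L\cdot x_0$ has mean at least $(1-\frac{3h}2)^n\ge\frac14$, which gives the first claim.

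With noise variance $h-\frac34h^2$ in place of $h$, the update would preserve $\Pi(dx\,|\,y)=\mathcal N(\frac23y,\frac13I)$. The excess noise makes the limiting variance of each coordinate at least
$$1+\tfrac34h^2\sum_{j\ge0}(1-\tfrac{3h}2)^{2j}\ge1+\tfrac h4 .$$
We conclude with the bound $\|\mathcal N(0,sI)-\mathcal N(0,I)\|_{\rm TV}\ge c\min(1,|s-1|\sqrt d)$ from [25]. ∎

## 6 Conclusions and Future Work

A position-dependent diffusion matrix can be used with no regularity at all, at a cost of $\tilde O(\sqrt d/\varepsilon)$ steps, provided it is evaluated at a shadow point. For Lipschitz coefficients the standard scheme attains the same rate.

These are guarantees for position-dependent Langevin schemes. They are not records of oracle complexity, since samplers that ignore $D$ can use fewer gradients [26, 27]. Like the statement in [17], Theorem 1 limits the harm that $D$ can do and does not measure its benefit. We do not claim that the powers of $r$ and $\kappa$ are optimal. Replacing $r$ by a local quantity is the natural next problem.

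## Appendix A: Proofs

### General Assumptions

We measure time in units of $1/\Lambda$ and length in units of $\sqrt{k/\Lambda}$, taking $\Lambda=2KM$ for Theorem 1. The main step size is then $1/n$. We put $\lambda=\log n\ge1$ and treat two settings together.

- **Setting I** (Theorem 1). The state is $(x,y)$, with $M=1/(2r)$ and $m=1/(2r\kappa)$. The potential $\Phi^y$ is convex with $\frac3{2r}$-Lipschitz gradient. The coefficients are $D=D(y)$ and $b=-\frac12D(y)\nabla\Phi^y(x)$, and $\ell=0$. We write $\pi^y=\Pi(\cdot\,|\,y)$. The kernel $S$ of the shadow move fixes $x$ and draws the new $y$ from $\mathcal N(\varrho y+hx,\,r(1-\varrho^2)I)$. It is reversible for $\Pi$.
- **Setting II** (Theorem 3). There is no $y$, $\pi^y=\Pi=\pi$, and $S$ is the identity.

In both settings $I\preceq D\preceq rI$ and $2\pi^yb=\nabla\cdot(\pi^yD)$. As functions of $x$, $b$ is $1$-Lipschitz and $D$ is $\ell$-Lipschitz in Frobenius norm, with $\ell\le1$.

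The symbol $\nabla$ and the word "Lipschitz" always refer to $x$, uniformly in $y$. Identities involving $\nabla$ hold almost everywhere. This suffices, because they are only integrated against laws with a density in $x$. Test functions are bounded and may take values in any Euclidean space, and tensors carry the Frobenius norm.

For a Markov kernel $R$, put $\mathrm{Var}_RF=R|F|^2-|RF|^2$. We repeatedly use
$$\mathrm{Var}_{RR'}F=R\,\mathrm{Var}_{R'}F+\mathrm{Var}_R(R'F). \tag{A.1}$$

### A.1 Smoothing by the Discrete Chain

For $0<\tau\le1$ and $p\ge0$, define
$$N^p_\tau F(x,y)=\nabla_a^p\,\mathbb E\,F\big(a+\sqrt{\tau D}\,\xi,\,y\big)\Big|_{a=x+\tau b},\qquad E_\tau=N^0_\tau .$$
One iteration of either scheme is $SE_h$. Bessel's inequality for the Hermite expansion and the bound $D\succeq I$ give
$$\tau^p|N^p_\tau F|^2\le p!\,\mathrm{Var}_{E_\tau}F\qquad(p\ge1). \tag{A.2}$$
For Lipschitz $F$ we also have $N^{p+1}_\tau F=N^p_\tau\nabla F$.

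Differentiating a Gaussian integral with respect to its mean and covariance gives
$$\partial_\tau E_\tau F=b\cdot N^1_\tau F+\tfrac12D:N^2_\tau F,\qquad \nabla N^p_\tau F=N^{p+1}_\tau F+\tau A^p_\tau F. \tag{A.3}$$
The $i$th component of $A^p_\tau F$ is $\partial_ib\cdot N_\tau^{p+1}F+\frac12\partial_iD:N_\tau^{p+2}F$. Hence
$$|A^p_\tau F|\le|N^{p+1}_\tau F|+\tfrac\ell2|N^{p+2}_\tau F|. \tag{A.4}$$
In particular, $N^p_\tau F$ is bounded and Lipschitz for every bounded $F$.

In Setting I, the mean of the shadow move depends on $x$ through $hx$, and its variance is $r(1-\varrho^2)\ge h$. Bessel's inequality in the variable $y$ gives, for Lipschitz $F$,
$$\nabla SF=S\nabla F+WF,\qquad |WF|^2\le h\,\mathrm{Var}_SF. \tag{A.5}$$
No regularity in $y$ is used here.

A *step of length $\tau$* means either $E_\tau$ or, in Setting I with $\tau=h$, the kernel $SE_h$.

**Lemma 8.** *(a) Let $P$ be a step of length $\tau$, let $F$ be Lipschitz, and put $\Sigma F=\nabla PF-P\nabla F$. Then*
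$$|\nabla PF|^2+\tfrac1{2\tau}|\Sigma F|^2\le(1+19\tau)\,P|\nabla F|^2+3\,\mathrm{Var}_PF .$$
*(b) If $R$ is a product of steps of total length $s\le1$, then $|\nabla RF|^2\le Cs^{-1}\mathrm{Var}_RF$ for bounded $F$. If $R=E_\tau R'$, the same bound holds for $|N^1_\tau R'F|^2$.*

*Proof.* (a) Write $N^p=N^p_\tau F$. By (A.3), (A.4) and Young's inequality,
$$|\nabla E_\tau F|^2\le(1+7\tau)|N^1|^2+\tfrac\tau2|N^2|^2,\qquad \tau|A^0_\tau F|^2\le2\tau|N^1|^2+\tfrac\tau2|N^2|^2 .$$
Moreover $N^1=E_\tau\nabla F$, and $\tau|N^2|^2\le\mathrm{Var}_{E_\tau}\nabla F$ by (A.2). Adding,
$$|\nabla E_\tau F|^2+\tau|A^0_\tau F|^2\le(1+9\tau)E_\tau|\nabla F|^2. \tag{A.6}$$
This settles $P=E_\tau$. For $P=SE_h$, (A.5) gives $\Sigma F=hSA_h^0F+WE_hF$, and
$$|\nabla PF|^2\le(1+h)S|\nabla E_hF|^2+2\,\mathrm{Var}_PF,\qquad \tfrac1{2h}|\Sigma F|^2\le hS|A^0_hF|^2+\mathrm{Var}_PF .$$
Add these two bounds and apply (A.6).

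(b) By (A.2)–(A.5), a single step satisfies $\tau|\nabla PF|^2\le C\,\mathrm{Var}_PF$. Let $R=P_0\cdots P_q$ with lengths $\tau_j$, and put $u_j=P_j\cdots P_qF$ and $u_{q+1}=F$. Iterating (a) up to index $j$ and then using the single-step bound,
$$|\nabla u_0|^2\le\frac C{\tau_j}\,P_0\cdots P_{j-1}\mathrm{Var}_{P_j}u_{j+1}+C\,\mathrm{Var}_RF .$$
Multiply by $\tau_j$ and sum over $j$, using (A.1). The same inequalities hold with $|N^1_\tau u_1|^2$ on the left: use (A.2) for $j=0$, and $|N^1_\tau u_1|^2\le E_\tau|\nabla u_1|^2$ for $j\ge1$. ∎

In the next lemma, $h$ may be any step size at most $1/n$ in Setting II.

**Lemma 9.** *Let $P=SE_h$, $0<\tau\le h$ and $0\le q<n$. Put*
$$R_q=E_\tau P^q,\qquad N^p=N^p_\tau P^qF,\qquad [F]_q^2=R_q|\nabla F|^2+\mathrm{Var}_{R_q}F .$$
*Then the following hold, with $F$ Lipschitz in (ii) and (iv):*

- *(i)* $\sqrt\tau\,|N^1|\le C(q+1)^{-1/2}(\mathrm{Var}_{R_q}F)^{1/2}$;
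- *(ii)* $|N^1|\le C[F]_q$ *and* $\tau|N^1|+\tau|N^2|\le C\sqrt{h\lambda/(q+1)}\,[F]_q$;
- *(iii)* $\tau|N^2|\le C\sqrt\lambda\,(q+1)^{-1}(\mathrm{Var}_{R_q}F)^{1/2}$;
- *(iv) in Setting II,* $\tau|N^3|\le C\lambda^2(q+1)^{-1}[F]_q$.

*Proof.* Part (i) is Lemma 8(b), since $\tau+qh\ge(q+1)\tau$.

(ii) Put $u_j=P^{q-j}F$. Apply $R_j$ to Lemma 8(a) for $u_{j+1}$. By (A.1), the variance terms sum to at most $\mathrm{Var}_{R_q}F$. Since $qh\le1$, iteration gives $R_j|\nabla u_j|^2\le C[F]_q^2$ for all $j$, and summation then gives
$$\sum_{j<q}R_j|\Sigma u_{j+1}|^2\le Ch\,[F]_q^2. \tag{A.7}$$
The case $j=0$ bounds $N^1=E_\tau\nabla u_0$. Next, the definition of $\Sigma$ gives
$$\nabla P^qF=P^q\nabla F+\sum_{j<q}P^j\Sigma u_{j+1}. \tag{A.8}$$
Apply $N^1_\tau$ to (A.8) and use (i) on each term. By Cauchy–Schwarz and (A.7),
$$\sqrt\tau\,|N^2|\le\frac{C[F]_q}{\sqrt{q+1}}+C\sum_{j<q}\frac{(R_j|\Sigma u_{j+1}|^2)^{1/2}}{\sqrt{j+1}}\le C\Big(\frac1{\sqrt{q+1}}+\sqrt{h\lambda}\Big)[F]_q .$$
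Since $\tau\le h\le1/(q+1)$, (ii) follows.

(iii) For $q=0$ this is (A.2). Otherwise write $q=q_1+q_2$ with $q_2=\lceil q/2\rceil$. Lemma 8(b) and (A.1) give $[P^{q_2}F]_{q_1}^2\le C(q_2h)^{-1}\mathrm{Var}_{R_q}F$. Apply (ii) to $P^{q_2}F$.

(iv) Here $\Sigma=hA^0_h$. By (A.4), part (ii) with $\tau=h$, and (A.1),
$$(R_j|\Sigma u_{j+1}|^2)^{1/2}\le C\sqrt{h\lambda/(q-j)}\,[F]_q .$$
Apply $N^2_\tau$ to (A.8) and use (iii) on each term:
$$\tau|N^3|\le C[F]_q\Big(\frac{\sqrt\lambda}{q+1}+\lambda\sqrt h\sum_{j<q}\frac1{(j+1)\sqrt{q-j}}\Big).$$
The sum is at most $C\lambda/\sqrt{q+1}$, and $\sqrt h\le1/\sqrt{q+1}$. ∎

### A.2 The Exact Flow

For each $y$, let $Q_t$ be the symmetric Markov semigroup of the Dirichlet form $\frac12\int\nabla F\cdot D\nabla F\,d\pi^y$. Its domain $H^1(\pi^y)$ is the closure of $C_c^\infty$, and it contains the bounded Lipschitz functions. Let $t_l$ be the mesh points of the scheme. Given $\mu_0$, define
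$$\mu_t=\mu_{t_l}SQ_{t-t_l}\qquad(t_l<t\le t_{l+1}).$$
Write $\mathsf H(\mu)=\mathrm{KL}(\mu\|\Pi)$, and suppose $\mathsf H(\mu_0)\le H$.

We may assume that $\rho_0=d\mu_0/d\Pi$ lies between two positive constants. Indeed, truncating and renormalizing $\rho_0$ approximates $\mu_0$ in total variation and makes the entropies converge, so the final bounds pass to the limit. The densities $\rho_t=d\mu_t/d\Pi$ then lie between the same constants.

Inside a step, $\rho_t(\cdot,y)$ belongs to the domain of the generator, and
$$\frac d{dt}\mathsf H(\mu_t)=-\frac12\int\frac{\nabla\rho_t\cdot D\nabla\rho_t}{\rho_t}\,d\Pi. \tag{A.9}$$
The kernel $S$ does not increase $\mathsf H$. Hence the velocity $v_t=-\frac12D\nabla\log\rho_t$ satisfies
$$\int_0^\infty\mu_t(|v_t|^2)\,dt\le rH/2. \tag{A.10}$$

**Lemma 10.** *In Setting I, $\mathsf H(\mu Q_hS)\le e^{-h/(6r\kappa)}\,\mathsf H(\mu)$ whenever $d\mu/d\Pi$ lies between two positive constants.*

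*Proof.* Put $\mu'=\mu Q_h=\rho'\Pi$ and $\mu''=\mu'S$. Define
$$\mathcal I=\int\frac{|\nabla\rho'|^2}{\rho'}\,d\Pi,\qquad \Delta=\int\mathrm{KL}\big(\mu'(\cdot|x)\,\|\,\mathcal N(x,rI)\big)\,\mu'(dx).$$
For fixed $y$, the matrix $D(y)$ is constant and $\Phi^y$ is convex. By the Bakry–Émery gradient bounds [23], $\rho'$ is Lipschitz and the integral in (A.9) is nonincreasing along $Q_t$. Thus
$$\mathsf H(\mu)-\mathsf H(\mu')\ge\tfrac h2\,\mathcal I .$$
Given $x$, the kernel $S$ is an Ornstein–Uhlenbeck transition, which contracts relative entropy by the factor $\varrho^2\le1-h$. Thus
$$\mathsf H(\mu')-\mathsf H(\mu'')\ge h\Delta .$$

The $x$-marginal of $\mu'$ has density $\bar\rho(x)=\int\rho'(x,y)\,\mathcal N(dy;x,rI)$ with respect to $\pi$. Differentiating,
$$\nabla\log\bar\rho=\mathbb E_{\mu'}[\nabla\log\rho'\,|\,x]+r^{-1}\,\mathbb E_{\mu'}[y-x\,|\,x].$$
Every law $\nu$ satisfies $|\mathrm{mean}(\nu)-x|^2\le2r\,\mathrm{KL}(\nu\|\mathcal N(x,rI))$. Therefore $\int|\nabla\bar\rho|^2/\bar\rho\,d\pi\le2\mathcal I+4\Delta/r$. By the chain rule for entropy and (H1),
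$$\mathsf H(\mu'')\le\mathsf H(\mu')\le2r\kappa\,\mathcal I+5\kappa\Delta\le\frac{5r\kappa}h\big(\mathsf H(\mu)-\mathsf H(\mu'')\big).$$
Rearrange, and use $1+u\ge e^{5u/6}$ for $0\le u\le\frac15$. ∎

For a mesh point $s$ and $t\le s$, let $\bar P_{t,s}$ be the product of the steps of the scheme between $t$ and $s$. If $t$ lies inside a step ending at $t'$, that step is replaced by $E_\tau$ with $\tau=t'-t$.

Let $F$ be real, bounded and continuous in $x$, and put $g_t=\bar P_{t,s}F$. For $t$ inside a step, write $N^p=N^p_\tau g_{t'}$ and define
$$\mathcal R_t[F]=\tau\big(|v_t|+r\sqrt d\big)\big(|N^1|+\ell|N^2|\big)+\tau r\sqrt d\,\big(|N^2|+\ell|N^3|\big).$$

**Lemma 11.** *For $a\le a'\le s$,*
$$|\mu_{a'}(g_{a'})-\mu_a(g_a)|\le\int_a^{a'}\mu_t(\mathcal R_t[F])\,dt .$$
*If moreover $|F|\le1$ and $|N^1|\le C_0$ on $[a,a']$, then*
$$\mu_{a'}(g_{a'}^2)\ge\mu_a(g_a^2)-(2+C_0)\int_a^{a'}\mu_t(\mathcal R_t[F])\,dt .$$

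*Proof.* Fix $y$ and a time inside a step. Within this computation, $\mu_t$ stands for $\rho_t(\cdot,y)\pi^y$. For a bounded Lipschitz vector field $w$,
$$\mu_t\big(b\cdot w+\tfrac12D:\nabla w\big)=\mu_t(v_t\cdot w). \tag{A.11}$$
With a $C_c^\infty$ function in place of $\rho_t$, this follows by integrating $2\pi^yb=\nabla\cdot(\pi^yD)$ by parts. It extends to $H^1(\pi^y)$ because $b\in L^2(\pi^y)$.

Both $\rho_t$ and $g_t$ are continuously differentiable in $t$ with values in $L^2(\pi^y)$. For $\psi(u)=u$ or $\psi(u)=u^2$, (A.3) gives
$$\frac d{dt}\mu_t(\psi(g_t))=\mu_t\Big(\psi'(g_t)\big[v_t\cdot\nabla g_t-b\cdot N^1-\tfrac12D:N^2\big]\Big).$$
Apply (A.11) to $w=\psi'(g_t)N^1$, and use (A.3) again. This yields the exact identity
$$\frac d{dt}\mu_t(\psi(g_t))=\tau\,\mu_t\Big(\psi'(g_t)\big[v_t\cdot A^0_\tau g_{t'}+\tfrac12D:A^1_\tau g_{t'}\big]\Big)+\tfrac12\,\mu_t\big(\psi''(g_t)\,N^1\cdot D\nabla g_t\big).$$
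By (A.4) and $\|D\|_F\le r\sqrt d$, the absolute value of $\tau$ times the square bracket is at most $\mathcal R_t[F]$. Under the additional hypothesis,
$$N^1\cdot D\nabla g_t=N^1\cdot DN^1+\tau N^1\cdot DA^0_\tau g_{t'}\ge-C_0\,\mathcal R_t[F].$$

Integrate over $t$ and $y$. There is no discontinuity at the end of a step, because $E_\tau g_{t'}\to g_{t'}$ boundedly as $\tau\to0$. At the start of a step, the move $S$ leaves $\mu_t(g_t)$ unchanged, and by Jensen's inequality it does not decrease $\mu_t(g_t^2)$. ∎

### A.3 Accumulation of the Error

**Lemma 12.** *Let $[a,s]$ consist of at most $n$ equal steps of size $h\le1/n$, and put $\mathcal A=\int_a^s\mu_t(|v_t|^2)\,dt$. For Lipschitz $F$,*
$$\int_a^s\mu_t(\mathcal R_t[F])\,dt\le Ch\lambda^p\big(r\sqrt d+\sqrt{\mathcal A}\big)\,\mathcal N(F),$$
*where $p=1$ in Setting I, $p=3$ in Setting II, and*
$$\mathcal N(F)^2=\sup_{a\le t\le s}\mu_t\big(\bar P_{t,s}|\nabla F|^2+\mathrm{Var}_{\bar P_{t,s}}F\big).$$
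*In Setting I, if $F$ is only continuous in $x$ with $|F|\le1$, the integral is at most $Ch\lambda^{3/2}(r\sqrt d+\sqrt{\mathcal A})$.*

*Proof.* Let $q=q(t)$ be the number of whole steps between $t$ and $s$, so that
$$\int_a^s\frac{dt}{q+1}\le Ch\lambda .$$
By Lemma 9(ii) and (iv),
$$\mathcal R_t[F]\le C\Big[\big(|v_t|+r\sqrt d\big)\sqrt{\frac{h\lambda}{q+1}}+\frac{\ell\,r\sqrt d\,\lambda^2}{q+1}\Big][F]_q .$$
Apply Cauchy–Schwarz in space and then in time. For the last claim $\ell=0$, and Lemma 9(i) and (iii) give
$$\mathcal R_t[F]\le C\big(|v_t|+r\sqrt d\big)\sqrt{\frac h{q+1}}+\frac{Cr\sqrt{d\lambda}}{q+1}.$$
Integrate in the same way. ∎

Now let the scheme consist of $J$ blocks $[s_{i-1},s_i]$, with $s_0=0$, followed by a terminal phase $[s_J,s_{J+1}]$. Each block has $n$ steps of size $1/n$, except that the first may be shorter. In Setting I the terminal phase is one more such block. In Setting II it is the sequence of halved steps. In both cases its length lies in $[\frac14,1]$.

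**Lemma 13.** *With $T=s_{J+1}$, the $x$-marginals of $\mu_0\bar P_{0,T}$ and $\mu_T$ differ in total variation by at most*
$$C\,\frac{\lambda^{p'}}n\big(r\sqrt{dJ}+\sqrt{rH}\big),$$
*where $p'=3/2$ in Setting I and $p'=4$ in Setting II.*

*Proof.* Fix a continuous function $f$ of $x$ with $|f|\le1$, and put $U_i=\bar P_{s_i,T}f$. We bound the increments $\mu_{s_i}(U_i)-\mu_{s_{i-1}}(U_{i-1})$ for $1\le i\le J+1$.

*The blocks.* For $1\le i\le J$, define
$$\gamma_i=\sup_{s_{i-1}\le t\le s_i}\mu_t\big(\mathrm{Var}_{\bar P_{t,s_{i+1}}}U_{i+1}\big)\le1,\qquad \tilde U_i=\bar P_{s_i,s_{i+1}}(U_{i+1}^2).$$
On block $i$, each of $F=U_i$, $U_i^2$ and $\tilde U_i$ satisfies $\mathcal N(F)^2\le C\gamma_i$. This follows from Lemma 8(b), (A.1), and the bounds $|\nabla(U^2)|\le2|\nabla U|$ and $\mathrm{Var}(U^2)\le4\,\mathrm{Var}\,U$ for $|U|\le1$.

By Lemma 12, for each of these three functions the integral of $\mu_t(\mathcal R_t[F])$ over block $i$ is at most $e_i=\eta_i\sqrt{\gamma_i}$. Here $\eta_i=Cn^{-1}\lambda^p(r\sqrt d+\sqrt{\mathcal A_i})$, and (A.10) gives
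$$\eta^2:=\sum_{i=1}^J\eta_i^2\le Cn^{-2}\lambda^{2p}(r^2dJ+rH).$$

Put $m_i=\mu_{s_i}(U_i^2)\in[0,1]$ for $i\le J$, and set $m_{J+1}=1$ and $e_{J+1}=0$. Let $t$ lie in block $i$. Apply the first part of Lemma 11 to $\tilde U_i$ on block $i$ and, if $i<J$, to $U_{i+1}^2$ on block $i+1$. This gives
$$\mu_t\bar P_{t,s_{i+1}}(U_{i+1}^2)\le\mu_{s_i}(\tilde U_i)+e_i\le m_{i+1}+e_i+e_{i+1}.$$
The second part of Lemma 11 applies to $U_i$, because $|\nabla U_i|\le C$ by Lemma 8(b), and hence $|N^1|\le C$ by Lemma 9(ii). It gives
$$\mu_t\big((\bar P_{t,s_i}U_i)^2\big)\ge m_{i-1}-Ce_i .$$
Subtracting and taking the supremum over $t$,
$$\gamma_i\le m_{i+1}-m_{i-1}+C(e_i+e_{i+1}).$$
Thus $\Gamma=\sum_i\gamma_i$ satisfies $\Gamma\le2+C\eta\sqrt\Gamma$, and so $\sqrt\Gamma\le C(1+\eta)$. We may assume $\eta\le1$, since otherwise the lemma is trivial. By Lemma 11, the blocks contribute at most
$$\sum_ie_i\le\eta\sqrt\Gamma\le C\eta .$$

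*The terminal phase.* Put $G=r\sqrt d+\sqrt{rH}$. In Setting I, Lemma 11 and the last claim of Lemma 12 bound this contribution by $C\lambda^{3/2}G/n$.

In Setting II, the $i$th group of halved steps has step size $2^{-i}/n$ and length $4^{-i}$. For $i<\log_2n$, at least $4^{-i-1}$ units of time remain after the group. By Lemma 8(b), its terminal function $F$ satisfies $\mathcal N(F)\le C2^i$. By Lemmas 11 and 12, the group contributes at most $C\lambda^3G/n$. There are at most $C\lambda$ such groups.

The last group is a single step of size $n^{-2}$. On it, (A.2) gives $\mathcal R_t[f]\le C(|v_t|+r\sqrt d\,\tau^{-1/2})$. By (A.10), it contributes at most $CG/n$.

Add the contributions and take the supremum over $f$. ∎

### Proof of Theorem 1

We take $\mu_0=\mathrm{Law}(X_1,Y_1)$ and first check that $\mathsf H(\mu_0)\le H$. Normalize $\Phi$ so that $\pi=e^{-\Phi}$, and let $\mathsf g(s)$ be the differential entropy of $\mathcal N(0,sI)$. By (H1), the covariance of $\pi$ is at most $I/m$. Since $\pi(\Phi)$ is the entropy of $\pi$,
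$$\inf\Phi\le\pi(\Phi)\le\mathsf g(1/m). \tag{A.12}$$
We have $Y_1\sim\mathcal N(x_0,rI)$. Given $Y_1$, the vector $X_1$ is Gaussian with covariance $hD(Y_1)\succeq hI$. Therefore
$$\mathsf H(\mu_0)\le-\mathsf g(h)-\tfrac d2+\mathbb E\,\Phi^{Y_1}(X_1).$$
The gradient of $\Phi^y$ is $\frac3{2r}$-Lipschitz and $D\preceq rI$. So the drift step does not increase $\Phi^y$, and the noise adds at most $\frac34hd$ in expectation. Hence $\mathbb E\,\Phi^{Y_1}(X_1)\le\Phi(x_0)+\frac d2+d$. Together with (A.12) and $\mathsf g(1/m)-\mathsf g(h)=\frac d2\log(2r\kappa n)$, this gives $\mathsf H(\mu_0)\le H$.

Split the remaining $L-1$ steps as in Lemma 13, with $1\le J\le L/n$. That lemma gives the second term of the theorem.

The exact flow over these steps is $S(Q_hS)^{L-2}Q_h$. By Lemma 10 and Pinsker's inequality, its final distance to $\Pi$ is at most
$$\sqrt{H/2}\,\exp\Big(-\frac{L-2}{12r\kappa n}\Big)\le\sqrt H\exp\Big(-\frac L{12r\kappa n}\Big).$$
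In the original units, $L/(12r\kappa n)=mkT/6$. ∎

### Proof of Corollary 2

Put $\Theta=\log(r\kappa d/\varepsilon)$, and take
$$n=\big\lceil C_1r^{3/2}\sqrt{\kappa d}\;\Theta^2/\varepsilon\big\rceil,\qquad L=n\lceil C_2r\kappa\Theta\rceil .$$
Then $\log n\le C\Theta\log C_1$ and $H\le Cd\,\Theta\log C_1$. Choose $C_2=C\log C_1$, and then $C_1$ large. Each term in Theorem 1 is then at most $\varepsilon/2$. ∎

### Proof of Theorem 3

By (A.9) and (4.2), $\mathsf H(\mu_T)\le e^{-\alpha J/\Lambda}H$, with $\alpha$ and $\Lambda$ in the original units. Combine Pinsker's inequality with Lemma 13. ∎

### Proof of Corollary 4

Let $\hat\pi$ be the image of $\pi$ under $z=\nabla\Phi(x)$. Its density $e^{-\Phi(x)}/\det\nabla^2\Phi(x)$ is positive and locally Lipschitz. Put $\hat D(z)=\nabla^2\Phi(x)$ and $\hat b(z)=-z/2$. For $F\in C_c^\infty$,
$$\int\hat D\,\nabla F\,d\hat\pi=\int\nabla(F\circ\nabla\Phi)\,d\pi=\int zF\,d\hat\pi .$$
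This is the first condition in (4.1). The constants are $k=m$, $K=M$, $B=\frac12$ and $\ell=\beta/m$. Since $|\nabla(F\circ\nabla\Phi)|^2\le M\,\nabla F\cdot\hat D\nabla F$, inequality (4.2) holds with $\alpha=1/\kappa$.

Finally, $\Phi(x)-\inf\Phi\le|z|^2/(2m)$, and (A.12) gives
$$\mathrm{KL}(\mathcal N(0,mI)\|\hat\pi)\le-\mathsf g(m)+\tfrac d2+\mathsf g(1/m)+d\log M=\tfrac d2+d\log\kappa .$$
Apply Theorem 3 with $r=\kappa$ and $\Lambda/\alpha=\kappa(\frac12+\beta^2/m^3)$. The bijection $\nabla\Phi$ preserves total variation. ∎
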